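# Bandwidth Cost of Jointly Merging Locally Repairable Codes on Shared Devices

Claude

*Autonomous unpublished manuscript*

## Abstract

Storage systems change the redundancy of encoded data by *code conversion*. Chopra, Singhvi and Rashmi proved a lower bound on the read bandwidth of one stable global merge of systematic optimal-distance locally repairable codes (LRCs). Their bound is tight when the number $g^F$ of final global parities is at most the locality $r$. A storage device, however, holds nodes of many codewords and can combine them before transmitting.

In this work, we study the bandwidth per merge when a batch of such merges is converted jointly, with the nodes of each merge on distinct devices. Each merge combines $\lambda$ codewords that have $k^I$ information nodes, $\ell\ge1$ local parities per group and $g^I$ global parities. Fix $r,\ell,g^I$ and $g^F\ge 1$, and measure cost in units of the node size. If $\lambda$ is fixed and $g^I<\min\{g^F,r\}$, the optimal cost is $\Theta\big((k^I)^{1/(\ell+1)}\big)$. If $k^I$ is fixed, it is $\Theta\big(\lambda^{1/(g^I+\ell+1)}\big)$. The cost of a single merge grows linearly in both cases. The lower bounds hold for all placements and do not assume linearity. The upper bounds hold for every linear code pair, using a suitable placement and a very large batch. We also prove that the single-merge bound holds exactly for every batch when all merges follow one rack layout, with a separate rack for each local group and for the global parities of each initial codeword.

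## I. Introduction

Large distributed storage systems protect data with *erasure codes*. The data are divided among many codewords, and the nodes (code symbols) of each codeword are stored on distinct devices. *Locally repairable codes* (LRCs) [1], [2] allow a lost information node to be rebuilt from a few others. A $(k,g,r,\ell)$-LRC has $k/r$ *local groups*, each with $r$ information nodes and $\ell$ local parity nodes, and it has $g$ *global parity nodes*.

The best parameters for a given piece of data change over time, and *convertible codes* [3] are designed to make such changes cheap. In the *global merge regime* [4], $\lambda$ codewords of a $(k^I,g^I,r,\ell)$-LRC become one codeword of a $(\lambda k^I,g^F,r,\ell)$-LRC. A *stable* conversion keeps all local groups, so a coordinator needs to download only enough data to compute the new global parities.

Let each node hold $\alpha$ field symbols, and put $\mu^I=k^I/r$ and $\rho=\min\{g^F,r\}$. For optimal-distance LRCs, linear or not, Chopra, Singhvi and Rashmi [5, Theorem 1] proved that the download is at least

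$$
\Gamma:=\lambda\alpha\left(\min\{g^I,\rho\}+\mu^I\,\frac{(r+\ell)\,(\rho-g^I)^+}{\rho+\ell}\right),\tag{1}
$$

where $x^+=\max\{x,0\}$. The codes of Maturana and Rashmi [4] attain (1) when $g^F\le r$. In that range, nothing more can be gained for a single merge.

The proof of (1) derives one inequality for each local group and adds them. This works because the groups of one merge occupy disjoint sets of devices. Groups of different merges can overlap, so one transmitted symbol may serve many of them. It is therefore natural to ask whether $N$ merges must cost $N\Gamma$.

In this work, we show that they can cost polynomially less, and we find the exact exponents. Fix $r,\ell,g^F\ge1$ and $g^I\geq 0$, and require the nodes of each merge to lie on distinct devices.

1. **Optimal order (Theorem 3).** For fixed $\lambda$ and $g^I<\rho$, the optimal cost per merge is $\Theta\big((k^I)^{1/(\ell+1)}\alpha\big)$, whereas $\Gamma=\Theta(k^I\alpha)$. For fixed $k^I$, it is $\Theta\big(\lambda^{1/(g^I+\ell+1)}\alpha\big)$, whereas $\Gamma=\Theta(\lambda\alpha)$. The lower bounds allow nonlinear codes and any placement. Every linear code pair attains these orders for a suitable batch and placement.
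2. **Small batches (Example 1 and Proposition 2).** Two merges can already beat (1). For linear codes, a batch of at most $\lambda\mu^I$ merges achieves a cost that is polynomially sublinear in $\lambda\mu^I$.
3. **Placements that preserve the bound (Theorem 4).** Suppose that each local group lies in one rack and that no rack holds two groups of the same merge. Then joint conversion improves on (1) by at most $\lambda g^I\alpha$. If all merges also follow one rack layout, with a separate parity rack for each initial codeword, then (1) holds exactly.

These results concern transferred data, which is the cost measure of [5]. We make no claim about disk reads. The construction that attains the optimal order uses a batch whose size is exponential or larger, so it marks a fundamental limit rather than a practical procedure.

**Outline of the paper:** Section II defines the model and discusses related work. Section III proves the entropy inequalities behind the lower bounds. Section IV contains the bounds and constructions. Section V concludes with open problems.

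## II. Background and Notation

Let $[n]=\{1,\dots,n\}$. For a family of random variables $X_j$, we write $X_S=(X_j)_{j\in S}$, and $\bar S$ denotes the complement of $S$. Entropy $\mathbf H$ and mutual information $\mathbf I$ are taken to base $q$. Each node stores an element of $\mathbb F_q^\alpha$, and all information nodes are independent and uniform.

### A. Locally Repairable Codes

**Definition 1** ([4], [5]). A *$(k,g,r,\ell)$-LRC* is a systematic code whose nodes consist of $k/r$ disjoint local groups and $g$ global parity nodes. A local group contains $r$ information nodes and $\ell\ge 1$ functions of them, and any $r$ of its nodes determine the rest. The code is *optimal-distance* if it corrects any $g+\ell$ erased nodes. It is *linear* if its encoding map is $\mathbb F_q$-linear.

We call the nodes in local groups *local nodes*. Any $r$ nodes of a group determine $r\alpha$ uniform symbols, so these nodes are independent and uniform.

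### B. Locally Repairable Convertible Codes

**Definition 2.** An *LRCC* consists of an optimal-distance $(k^I,g^I,r,\ell)$-LRC and an optimal-distance $(\lambda k^I,g^F,r,\ell)$-LRC, with $\lambda\ge2$ and $g^F\ge1$. The local groups of a final codeword are those of the $\lambda$ initial codewords that encode the same data. A *merge* computes the vector $G^F\in\mathbb F_q^{g^F\alpha}$ of final global parities and discards the initial global parities.

These are the stable optimal-distance locally repairable convertible codes in the global merge regime [5, Section IV]. We write $\mu^F=\lambda\mu^I$ for the number of groups in a merge, and $n^I=\mu^I(r+\ell)+g^I$ for the initial length.

Linear LRCCs exist for all parameters over large fields. Use one Reed–Solomon code in every group and choose the $g$ global parities generically. If $j$ global parities and at most $g+\ell-j$ local nodes are erased, the surviving local nodes leave at most $g-j$ dimensions undetermined. The surviving global parities determine these.

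### C. Joint Conversion on Shared Devices

**Definition 3.** A *batch* consists of $N$ merges that use the same LRCC and have independent messages. A *placement* assigns every initial node to a device, so that the $\lambda n^I$ nodes of each merge lie on distinct devices. Let $Y_v$ be the contents of device $v$.

In a *joint conversion*, each device $v$ sends a message $M_v\in\mathbb F_q^{m_v}$ that is a function of $Y_v$. The messages must determine the vector $G^F_s$ of every merge $s$. The *amortized read bandwidth cost* is
$$\bar\gamma_{\mathrm R}:=\frac1N\sum_v m_v .$$

For $N=1$ this is the model of [5]. For every $N$, the stored codewords are the same as in that model, and the write cost is $g^F\alpha$ per merge. Only the transmitted messages mix different codewords.

**Example 1.** Take $q=5$, $\alpha=2$, $r=2$, $\ell=1$, $\mu^I=3$, $\lambda=2$, $g^I=1$ and $g^F=2$. Then $\Gamma=16$. Group $\tau$ stores
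$$(a_\tau,a'_\tau),\qquad(b_\tau,b'_\tau),\qquad-(a_\tau+b_\tau,\;a'_\tau+b'_\tau).$$
Let $A,A',B,B'$ be the sums of $a_\tau,a'_\tau,b_\tau,b'_\tau$ over the groups of a codeword. The initial global parity is $(A+2B,\,A'+2B'+A)$, whose last term is a piggyback [6]. The final global parities are $(A+2B,\,A'+2B')$ and $(A+3B,\,A'+3B')$.

Both codes are optimal-distance. With at most three erasures, at most one group cannot be repaired locally, and the forms $a,b,a+b,a+2b,a+3b$ are pairwise independent. One decodes the unprimed symbols first and then the primed ones.

Now take two merges, and place one initial codeword from each on a $3\times3$ grid of devices. The groups of the first are the rows, and the groups of the second are the columns. Every device sends the sum of its two primed symbols. Summing down a column cancels the second codeword, so the column sums give $A',B'$ for the first. The row sums do the same for the second. The two initial global parities, stored elsewhere, then give $A,B$ for both.

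This takes $9+4=13$ symbols. A second grid handles the other two initial codewords, so $\bar\gamma_{\mathrm R}=13<\Gamma$.

### D. Related Work

The bandwidth cost of merging MDS codes was determined in [7]. For LRCs, the closest works are [4] and [5]. Shi and Fang [8] subsequently treated the global split regime. Ge, Gruica, Cai, Tang and Kruglik [9] gave bounds for general linear conversions, which recover the bound of [5] for linear codes. In these works, every download is a function of one node of one codeword. Placement has also been optimized to reduce the cross-cluster traffic of LRC merging [10], whereas we count every transmission.

Coding across independent tasks, with a placement that runs over all configurations of a given type, is familiar from coded caching [11] and coded computing [12]. The cancellation in Example 1 resembles that of linear graph sketches [13].

The random sampling in Theorem 1 is the argument of Katz and Trevisan [14] for locally decodable codes. When $r=1$, a local group consists of replicas, and the subspaces of Section IV-B amount to a locally decodable code over a large alphabet. For $r>1$ more is needed, since no node of a group knows the function to be computed. Lemma 3 handles this. Proposition 2 uses a known two-server retrieval scheme, which goes back to Ambainis [15], in the derivative form of Woodruff and Yekhanin [16].

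Lemma 1 follows the analysis of the greedy algorithm for submodular functions [17]. The induction in Lemma 2 is in the spirit of the use of Han's inequality in multilevel diversity coding [18].

## III. Information-Theoretic Inequalities for Shared LRC Storage

We first consider one merge. Let $X_j$ be the contents of its local node $j$. For a set $E$ of local nodes, define
$$\Phi(E):=\mathbf H(G^F\mid X_{\bar E}),$$
where the complement is taken among all local nodes of the merge. The function $\Phi$ is nondecreasing, and $\Phi(\emptyset)=0$. The following is a form of [5, Proposition 2].

**Proposition 1.** If $E$ consists of $\ell+i$ nodes of one local group, where $0\le i\le\rho$, then $\Phi(E)=i\alpha$.

*Proof.* The group has $r-i$ nodes outside $E$, so $\mathbf H(X_{\bar E})=(\lambda k^I-i)\alpha$. Since $|E|\le g^F+\ell$, the pair $(X_{\bar E},G^F)$ determines the message and has entropy $\lambda k^I\alpha$. ∎

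Next, we bound $\Phi$ on a sparse random set. Such a set will rarely contain more than $\ell+1$ nodes of any one group, so contributions from several groups must be accumulated.

**Lemma 1.** Let $E$ contain each local node of the first initial codeword independently with probability $p$. Then
$$\mathbb E\,\Phi(E)\ \ge\ \rho\alpha\left(1-\exp\big(-\mu^Ip^{\ell+1}/\rho\big)\right).$$

*Proof.* Let $E_\tau$ be the part of $E$ in the first $\tau$ groups, and condition on $E_{\tau-1}=E'$. Choose disjoint sets $S,J$ in group $\tau$ uniformly at random, with $|S|=\ell$ and $|J|=\rho$. For a fixed choice, let $C$ be the contents of all local nodes outside $E'\cup S\cup J$.

The $r$ nodes of group $\tau$ outside $S$ are independent of each other and of the other groups, and they determine $X_S$. Hence the variables $X_j$, $j\in J$, are independent given $C$, and $\mathbf H(G^F\mid C,X_J)=\Phi(E')$. Proposition 1 and monotonicity give $\mathbf H(G^F\mid C)\ge\rho\alpha$. Therefore
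$$
\begin{aligned}
\rho\alpha-\Phi(E')&\le \mathbf I(G^F;X_J\mid C)\\
&=\sum_{j\in J}\mathbf H(X_j\mid C,X_{J\setminus j})-\mathbf H(X_J\mid G^F,C)&&\text{(independence)}\\
&\le\sum_{j\in J}\mathbf I(G^F;X_j\mid C,X_{J\setminus j})&&\text{(chain rule)}\\
&=\sum_{j\in J}\big[\Phi(E'\cup S\cup\{j\})-\Phi(E')\big].
\end{aligned}
$$
Averaging over $S$ and $J$ shows that adding a uniformly random $(\ell+1)$-subset of group $\tau$ to $E'$ increases $\Phi$ by at least $(\rho\alpha-\Phi(E'))/\rho$ in expectation.

With probability at least $p^{\ell+1}$, the set $E$ contains at least $\ell+1$ nodes of group $\tau$. Conditioned on this event, a random $(\ell+1)$-subset of those nodes is a uniform $(\ell+1)$-subset of the group. Since $\Phi$ is nondecreasing,
$$\rho\alpha-\mathbb E\,\Phi(E_\tau)\le\big(1-p^{\ell+1}/\rho\big)\big(\rho\alpha-\mathbb E\,\Phi(E_{\tau-1})\big).$$
Iterating over $\tau\in[\mu^I]$ proves the lemma. ∎

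The last inequality of this section concerns many independent groups that overlap arbitrarily, each with its own function to be computed.

**Lemma 2.** Let $1\le D\le b$, and let $X^1,\dots,X^N$ be independent random elements of $(\mathbb F_q^\alpha)^b$. Let $Z^s$ be a function of $X^s$ that, together with any $b-D$ coordinates of $X^s$, determines $X^s$. Place the $b$ coordinates of each $X^s$ on distinct devices, and let $M_v$ be a function of the contents $Y_v$ of device $v$. Writing $X,Z,M$ for the full tuples, we have
$$\mathbf H(M)\ \ge\ Nb\alpha-\frac bD\Big(Nb\alpha-\mathbf H(X)+\mathbf H(Z\mid M)\Big).$$

*Proof.* Put $\theta_s=b\alpha-\mathbf H(X^s)+\mathbf H(Z^s\mid Z^1,\dots,Z^{s-1},M)$. Then $\theta:=\sum_s\theta_s$ is the expression in parentheses. For a set $T$ of devices, let $t_s$ be the number of coordinates of $X^s$ stored in $T$, and define
$$\psi(T)=\mathbf H(Y_T\mid Y_{\bar T},M,Z),\qquad \psi_0(T)=\sum_s\theta_s\frac{(t_s-D)^+}{D}.$$
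We show that $\psi\le\psi_0$. For a set function $f$, write
$$\partial f(T)=(|T|-1)f(T)-\sum_{v\in T}f(T\setminus v).$$
Call $s$ *heavy* if $t_s>D$, and *light* otherwise. Direct calculation gives $\partial\psi_0(T)=\sum_{s\text{ heavy}}\theta_s$.

Let $C$ consist of $Y_{\bar T}$ and all light $X^s$. By hypothesis, $C$ is a function of $(Y_{\bar T},Z)$. The chain rule thus gives $\psi(T)-\psi(T\setminus v)=\mathbf H(Y_v\mid C,M,Z)$, and so
$$\partial\psi(T)=\sum_{v\in T}\mathbf H(Y_v\mid C,M,Z)-\mathbf H(Y_T\mid C,M,Z).$$
Each $M_v$ is a function of $Y_v$, and $(M,Z)$ is a function of $(Y_T,C)$. Hence
$$
\begin{aligned}
\mathbf H(Y_v\mid C,M,Z)&\le \mathbf H(Y_v\mid C)-\mathbf H(M_v\mid C),\\
\mathbf H(Y_T\mid C,M,Z)&\ge \mathbf H(Y_T\mid C)-\sum_{v\in T}\mathbf H(M_v\mid C)-\mathbf H(Z\mid C,M).
\end{aligned}
$$
The terms $\mathbf H(M_v\mid C)$ cancel, which leaves
$$\partial\psi(T)\le\sum_{v\in T}\mathbf H(Y_v\mid C)-\mathbf H(Y_T\mid C)+\mathbf H(Z\mid C,M).$$
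Only heavy indices contribute to these three terms:
$$
\begin{aligned}
\sum_{v\in T}\mathbf H(Y_v\mid C)&\le\sum_{s\text{ heavy}}t_s\alpha,&&\text{(node size)}\\
\mathbf H(Y_T\mid C)&\ge\sum_{s\text{ heavy}}\big(\mathbf H(X^s)-(b-t_s)\alpha\big),&&\text{(independence)}\\
\mathbf H(Z\mid C,M)&\le\sum_{s\text{ heavy}}\mathbf H(Z^s\mid Z^1,\dots,Z^{s-1},M).&&\text{(chain rule)}
\end{aligned}
$$
It follows that $\partial\psi\le\partial\psi_0$. In other words, $\chi=\psi-\psi_0$ satisfies
$$(|T|-1)\chi(T)\le\sum_{v\in T}\chi(T\setminus v).$$
If $|T|\le1$, every $s$ is light and $\chi(T)=0$. Induction on $|T|$ now gives $\chi\le0$.

Taking $T$ to be the set of all devices yields $\mathbf H(X\mid M,Z)\le\theta(b-D)/D$. Finally,
$$\mathbf H(M)=\mathbf H(X)-\mathbf H(Z\mid M)-\mathbf H(X\mid M,Z)\ge Nb\alpha-\theta-\theta\,\frac{b-D}{D}.\qquad∎$$

## IV. Bandwidth Cost of Joint Conversion in the Global Merge Regime

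### A. Lower Bounds for Arbitrary Placements

**Theorem 1.** For every LRCC, batch, placement and joint conversion, the following hold.

(i) If $g^I<\rho$, then $\displaystyle\bar\gamma_{\mathrm R}\ge\frac\alpha2\left(\frac{\mu^I}{\rho\ln(2\rho)}\right)^{1/(\ell+1)}$.

(ii) $\displaystyle\bar\gamma_{\mathrm R}\ge\frac\alpha2\,\lambda^{1/(g^I+\ell+1)}$.

*Proof.* Let $T$ be a set of devices. The messages from $T$, together with $Y_{\bar T}$, determine all final global parities. Since the merges are independent,
$$\sum_{v\in T}m_v\ \ge\ \mathbf H\big((G^F_s)_{s}\mid Y_{\bar T}\big)=\sum_s\mathbf H\big(G^F_s\mid\text{initial nodes of merge $s$ outside }T\big).$$
Put each device in $T$ independently with probability $p$, and regard the nodes stored in $T$ as erased. The nodes of any one merge lie on distinct devices, so they are erased independently. Taking expectations gives
$$p\,\bar\gamma_{\mathrm R}\ \ge\ \mathbb E\,\mathbf H(G^F\mid\text{surviving initial nodes}),\tag{2}$$
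where the right side refers to a single merge.

We begin with (ii). Let $d=g^I+\ell+1$. In each initial codeword, mark $d$ nodes: its global parities and a set $S$ of $\ell+1$ nodes of one group. If all marked nodes of some codeword are erased, the survivors are functions of the corresponding $X_{\bar S}$. The entropy in (2) is then at least $\Phi(S)=\alpha$. For $p=\lambda^{-1/d}$, this event has probability $1-(1-1/\lambda)^\lambda>1/2$, which proves (ii).

For (i), we may assume $\mu^I\ge\rho\ln(2\rho)$, since otherwise (ii) is stronger. Choose $p$ with $p^{\ell+1}=\rho\ln(2\rho)/\mu^I$. Let $E$ be the set of erased local nodes of the first initial codeword. The survivors are functions of $X_{\bar E}$ and the $g^I$ global parities of that codeword. By Lemma 1, the right side of (2) is at least
$$\mathbb E\,\Phi(E)-g^I\alpha\ \ge\ \left(\rho-\tfrac12-g^I\right)\alpha\ \ge\ \tfrac\alpha2.\qquad∎$$

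### B. A Matching Construction

Let the LRCC be linear. Index the merges by a set $\mathcal S$, and let $(e_s)$ be the standard basis of $\mathbb F_q^{\mathcal S}$. For $y\in\mathbb F_q^{g^F\alpha}$ and $w\in\mathbb F_q^{\mathcal S}$, write $y\otimes w$ for the matrix $yw^{\top}$. The coordinator must compute $\sum_sG^F_s\otimes e_s$.

We assign a subspace $\mathcal E_v\subseteq\mathbb F_q^{\mathcal S}$ to each device $v$. Call a matrix-valued function of the data *deliverable* if it equals $\sum_v\xi_v(Y_v)$, where $\xi_v$ is a linear map whose values have all their rows in $\mathcal E_v$. Deliverable functions form a vector space. Device $v$ can transmit $\xi_v(Y_v)$ with $g^F\alpha\dim\mathcal E_v$ symbols. Hence, if $\sum_sG^F_s\otimes e_s$ is deliverable, there is a joint conversion with
$$\bar\gamma_{\mathrm R}\le\frac{g^F\alpha}{|\mathcal S|}\sum_v\dim\mathcal E_v.\tag{3}$$

**Units.** Suppose that each merge contains $\nu$ disjoint sets of $b=a+c$ nodes, called *units*, where $a,c\ge1$. We require that any $a$ nodes of a unit determine the whole unit, and that $G^F$ is a sum of linear functions of the individual units. There are two natural choices.

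| Units | $\nu$ | $b$ | $c$ |
|---|---|---|---|
| local groups | $\mu^F$ | $r+\ell$ | $\ell$ |
| initial codewords | $\lambda$ | $n^I$ | $g^I+\ell$ |

Since the code is linear, every linear function of a unit is a linear function of any $a$ of its nodes.

**Placement.** Put
$$\Delta=\lfloor\nu^{c/(c+1)}\rfloor,\qquad K=\nu+\Delta,\qquad n=bK-\Delta.$$
Let $\mathcal P$ be the set of partitions of the device set $[n]$ into exactly $K$ unordered blocks, each of size between $a$ and $b$. It is nonempty, since one can take $\nu$ blocks of size $b$ and $\Delta$ blocks of size $b-1$.

The *deficit* of a block $B$ is $b-|B|$, and $B$ is *full* if its deficit is zero. The deficits in any $P\in\mathcal P$ sum to $\Delta$, so $P$ has at least $\nu$ full blocks.

The batch has one merge for each $P\in\mathcal P$, so $\mathcal S=\mathcal P$. The units of merge $P$ are placed on $\nu$ distinct full blocks of $P$, one node per device. Any nodes outside the units are placed on additional devices, which send nothing.

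**Subspaces.** For $v\in[n]$, let $\mathcal P_v$ be the set of partitions of $[n]\setminus\{v\}$ into exactly $K$ blocks, each of size between $a$ and $b$. If $Q\in\mathcal P_v$ and $B\in Q$ is not full, let $Q[v\to B]\in\mathcal P$ be the partition obtained by adding $v$ to $B$. Define
$$d_{v,Q}=\sum_{B\in Q,\ |B|<b}e_{Q[v\to B]}.$$
Let $\mathcal E_v$ be the span of two families of vectors:

- the vectors $d_{v,Q}$, for all $Q\in\mathcal P_v$;
- the vectors $e_P$, for all $P\in\mathcal P$ in which the block containing $v$ has size $a$.

The next lemma is the main step. It removes devices from a block one at a time, and uses the redundancy of the unit to express the remaining error through the devices that are left. The partition $P$ in the statement need not index the merge to which the unit belongs.

**Lemma 3.** Let a unit be stored on the device set $\Lambda$, and let $y$ be a linear function of this unit with values in $\mathbb F_q^{g^F\alpha}$. If $P\in\mathcal P$ has a block $B\subseteq\Lambda$, then $y\otimes e_P$ is deliverable.

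*Proof.* We use induction on $|B|$, for all $y$ and $P$ simultaneously. Since $|B|\ge a$, we can write $y=\sum_{v\in B}y_v$, where $y_v$ is a linear function of the node of the unit stored on $v$. It suffices to show that each $y_v\otimes e_P$ is deliverable.

If $|B|=a$, then $e_P\in\mathcal E_v$ for every $v\in B$, and the claim follows.

Suppose that $|B|>a$, and fix $v\in B$. Deleting $v$ from $P$ gives a partition $Q\in\mathcal P_v$ in which $B\setminus v$ is a block that is not full. This block contributes the term $e_P$ to $d_{v,Q}$. Therefore
$$y_v\otimes e_P=y_v\otimes d_{v,Q}-\sum_{\substack{B'\in Q,\ |B'|<b\\ B'\ne B\setminus v}}y_v\otimes e_{Q[v\to B']}.$$
The first term is deliverable because $d_{v,Q}\in\mathcal E_v$. Each partition $Q[v\to B']$ in the sum has the smaller block $B\setminus v\subseteq\Lambda$, and $y_v$ is itself a linear function of the unit. By induction, all terms of the sum are deliverable. ∎

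It remains to bound the dimensions. A large $\Delta$ makes the first family of generators small, and a small $\Delta$ makes the second family small. Our choice of $\Delta$ balances the two.

**Lemma 4.** $\displaystyle\sum_{v\in[n]}\dim\mathcal E_v\le(2bc+a)\,\nu^{1/(c+1)}\,|\mathcal P|$.

*Proof.* The deficits in any $Q\in\mathcal P_v$ sum to $\Delta+1$, and each is at most $c$. Thus $Q$ has at least $(\Delta+1)/c$ blocks that are not full. For fixed $v$, the map $(Q,B)\mapsto Q[v\to B]$ is injective, so $|\mathcal P_v|\le c|\mathcal P|/(\Delta+1)$. Since $n\le2b\nu$ and $\Delta+1>\nu^{c/(c+1)}$,
$$\sum_v|\mathcal P_v|\le2bc\,\nu^{1/(c+1)}|\mathcal P|.\tag{4}$$

Let $\omega_i$ be the number of pairs $(P,B)$ such that $P\in\mathcal P$ and $B\in P$ has deficit $i$. Over all devices, the second family contributes $a\omega_c$ generators. Clearly $\omega_1\le\Delta|\mathcal P|$.

For $1\le i<c$, consider the triples $(P,B,u)$ in which $B\in P$ has deficit $i+1$ and $u$ lies in a full block $B'$ of $P$. There are at least $b\nu\,\omega_{i+1}$ such triples. Moving $u$ from $B'$ to $B$ gives a partition $\tilde P\in\mathcal P$. In it, $B\cup\{u\}$ has deficit $i$ and $B'\setminus u$ has deficit $1$.

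The quadruple $(\tilde P,\,B\cup\{u\},\,u,\,B'\setminus u)$ determines the triple. There are $\omega_i$ choices for its first two entries, at most $b$ for the third, and at most $\Delta$ for the fourth. Hence $\omega_{i+1}\le\omega_i\Delta/\nu$, and
$$\omega_c\le\frac{\Delta^c}{\nu^{c-1}}|\mathcal P|\le\nu^{\frac{c^2}{c+1}-(c-1)}|\mathcal P|=\nu^{1/(c+1)}|\mathcal P|.$$
Adding $a\omega_c$ to (4) completes the proof. ∎

**Theorem 2.** For every linear LRCC over any finite field, each of the following is achieved by some batch, placement and linear joint conversion.

(i) $\bar\gamma_{\mathrm R}\le\big(2\ell(r+\ell)+r\big)\,g^F\alpha\,(\lambda\mu^I)^{1/(\ell+1)}$.

(ii) $\bar\gamma_{\mathrm R}\le\big(2(g^I+\ell)+1\big)\,n^Ig^F\alpha\,\lambda^{1/(g^I+\ell+1)}$.

*Proof.* The vector $G^F_P$ is a sum of linear functions of the units of merge $P$, and each of these units is stored on a block of $P$. By Lemma 3 with $B=\Lambda$, the matrix $\sum_PG^F_P\otimes e_P$ is deliverable. Equation (3) and Lemma 4 give
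$$\bar\gamma_{\mathrm R}\le(2bc+a)\,g^F\alpha\,\nu^{1/(c+1)}.$$
The two choices of units give (i) and (ii). ∎

Combining Theorems 1 and 2 gives the main result.

**Theorem 3.** Fix $r,\ell,g^F\ge1$ and $g^I\ge0$. Let $\gamma^*(k^I,\lambda)$ be the infimum of $\bar\gamma_{\mathrm R}/\alpha$ over all fields, node sizes, LRCCs with these parameters, batches, placements and joint conversions.

(i) If $g^I<\min\{g^F,r\}$ and $\lambda$ is fixed, then $\gamma^*=\Theta\big((k^I)^{1/(\ell+1)}\big)$ as $k^I\to\infty$ through multiples of $r$.

(ii) If $k^I$ is fixed, then $\gamma^*=\Theta\big(\lambda^{1/(g^I+\ell+1)}\big)$ as $\lambda\to\infty$.

The implied constants depend only on the fixed parameters, and every linear LRCC attains these orders.

*Proof.* Theorem 1 gives the lower bounds. Linear LRCCs exist for all parameters, and Theorem 2 gives the upper bounds for each of them. ∎

**Remark 1 (Random placement).** The placement need not be designed if the batch is large enough. Fix a set of devices, at least as many as the construction uses, and place each of $N$ merges on it independently and uniformly at random.

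Let $\mathcal B$ be the multiset union of the images of the constructed batch under all permutations of the devices. By symmetry, every possible placement of one merge occurs equally often in $\mathcal B$. By the law of large numbers, almost surely all but $o(N)$ of the random merges can be grouped into copies of $\mathcal B$. Re-encoding the remaining merges attains the bounds of Theorem 2 up to $o(1)$ as $N\to\infty$.

**Remark 2 (MDS codes).** The proofs of part (ii) of Theorems 1–3 remain valid for $\ell=0$, provided $g^I\ge1$. Thus the same order $\Theta(\lambda^{1/(g^I+1)})$ holds for jointly merging systematic MDS codes of fixed initial dimension, with $g^I$ initial parities and $g^F$ new ones.

### C. Small Batches

In case (i), the construction stores the local nodes on only $n=(1+o(1))(r+\ell)\mu^F$ devices, but its batch runs over all of $\mathcal P$. A weaker polynomial saving needs far fewer merges.

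**Proposition 2.** Fix $r,\ell,g^F$ and let $\kappa=\lceil r/\ell\rceil$. Every linear LRCC admits a placement and a joint conversion of at most $\mu^F$ merges with
$$\bar\gamma_{\mathrm R}=O\big((\mu^F)^{1-0.27/\kappa}\,\alpha\big).$$

*Proof.* Let $h=\lceil(\log_2\mu^F)/\kappa\rceil$ and $t=\lfloor0.15h\rfloor$. Let $\mathcal S$ be the family of $(2t+1)$-subsets of $[h]$, identified with binary vectors. Then $|\mathcal S|\le2^{h-1}\le\mu^F$.

We first recall the scheme of [15], [16]. Put $f(x)=\sum_{s\in\mathcal S}e_s\prod_{i\in s}x_i$. For $u\in\{0,1\}^h$, let $\mathcal A_u$ be the span of the coefficients of the monomials of degree at most $t$ in $f(u+x)$. Its dimension is at most $m:=\sum_{i\le t}\binom hi$.

Let $u'=u\oplus s$. The univariate polynomial $f(u+z(u'-u))$ has degree $2t+1$ and leading coefficient $\pm e_s$. Modulo $\mathcal A_u+\mathcal A_{u'}$, it is divisible by $z^{t+1}(z-1)^{t+1}$ and hence is zero. Therefore
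$$e_s\in\mathcal A_u+\mathcal A_{u\oplus s}.\tag{5}$$

Split the $r$ information positions of a group into sets $I_1,\dots,I_\kappa$, each of size at most $\ell$. Label the groups of a merge by distinct tuples $\mathbf u=(u_1,\dots,u_\kappa)\in(\{0,1\}^h)^\kappa$. Place position $j$ of group $\mathbf u$ of merge $s$ on device $(j,\mathbf w)$, where
$$w_i=u_i\oplus s\ \text{ if } j\in I_i,\qquad w_i=u_i\ \text{ otherwise}.$$
For fixed $s$ this map is injective. The initial global parities go on additional devices. Set $\mathcal E_{(j,\mathbf w)}=\mathcal A_{w_1}+\dots+\mathcal A_{w_\kappa}$.

The vector $G^F_s$ is a sum of terms $y$, each a linear function of the positions $I_i$ of one group $\mathbf u$. Such a term is also a linear function of the positions outside $I_i$, since there are at least $r$ of them. By (5), write $e_s=\eta+\eta'$ with $\eta\in\mathcal A_{u_i}$ and $\eta'\in\mathcal A_{u_i\oplus s}$. The positions in $I_i$ deliver $y\otimes\eta'$, and the other positions deliver $y\otimes\eta$. By (3),
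$$\bar\gamma_{\mathrm R}\le g^F\alpha\,(r+\ell)\,\kappa\,2^{\kappa h}\,\frac{m}{|\mathcal S|}.$$
The binary entropy function satisfies $H_2(0.3)-H_2(0.15)>0.271$, so $m/|\mathcal S|=O(2^{-0.27h})$. Since $2^{\kappa h}=\Theta(\mu^F)$, the result follows. ∎

### D. Rack-Aware Placements

Finally, we identify placements for which the bound of [5] extends to batches of every size.

**Definition 4.** A placement is *rack-aware* if the devices can be partitioned into racks so that every local group lies in one rack, and distinct groups of the same merge lie in distinct racks. It is *aligned* if the racks can be numbered so that, in every merge, group $\tau\in[\mu^F]$ lies in rack $\tau$ and the global parities of initial codeword $t\in[\lambda]$ lie in rack $\mu^F+t$.

A rack may have any number of devices, and the groups inside it may overlap in any way.

**Theorem 4.** For every LRCC, batch and joint conversion, the following hold.

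(i) If the placement is rack-aware, then $\displaystyle\bar\gamma_{\mathrm R}\ge\lambda\mu^I\frac{(r+\ell)(\rho-g^I)^+}{\rho+\ell}\,\alpha\ \ge\ \Gamma-\lambda g^I\alpha$.

(ii) If the placement is aligned, then $\bar\gamma_{\mathrm R}\ge\Gamma$.

For $g^F\le r$, the bound in (ii) is attained by converting each merge separately with the codes of [4].

*Proof.* Put $b=r+\ell$ and $D=\rho+\ell$. Fix a rack $R$ that holds $N_R$ local groups. Let $X^s$ range over these groups, let $Z^s=G^F_s$, and let $M$ be the messages from $R$.

Let $C$ consist of all local groups outside $R$ and, in case (i) only, all initial global parities. Condition on a value of $C$. The groups in $R$ belong to distinct merges, so they remain independent. Each $Z^s$ is now a function of $X^s$, and each message from $R$ is a function of the local nodes on its device. Since $D\le g^F+\ell$, the vector $Z^s$ and any $b-D$ nodes determine $X^s$. Applying Lemma 2 and averaging over $C$ gives
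$$\sum_{v\in R}m_v\ge N_Rb\alpha-\frac bD\Big(N_Rb\alpha-\mathbf H(X\mid C)+\mathbf H(Z\mid M,C)\Big).\tag{6}$$

(i) All messages from outside $R$ are functions of $C$, so $\mathbf H(Z\mid M,C)=0$. The only nodes in $C$ that depend on $X^s$ are the $g^I$ global parities of its initial codeword. Hence $\mathbf H(X\mid C)\ge N_R(r-g^I)\alpha$. The right side of (6) is therefore at least $N_Rb(\rho-g^I)\alpha/D$. Summing over the racks, with $\sum_RN_R=N\mu^F$, proves (i).

(ii) Let $Nu_t$ be the joint entropy of the messages from rack $\mu^F+t$. Then $0\le u_t\le g^I\alpha$, and that rack sends at least $Nu_t$ symbols.

Let $R$ be the rack of a group of initial codeword $t$. Here $N_R=N$ and $\mathbf H(X\mid C)=Nr\alpha$. Every message from outside $R$ and rack $\mu^F+t$ is a function of $C$, so $\mathbf H(Z\mid M,C)\le Nu_t$. By (6), rack $R$ sends at least $Nb(\rho\alpha-u_t)^+/D$ symbols. Thus
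$$\bar\gamma_{\mathrm R}\ge\sum_{t\in[\lambda]}\left(u_t+\frac{\mu^Ib}{D}\,(\rho\alpha-u_t)^+\right).$$
Since $\mu^Ib/D\ge1$, each summand is minimized over $[0,g^I\alpha]$ at $u_t=\min\{g^I,\rho\}\alpha$. The resulting value is $\Gamma$. ∎

**Remark 3.** The cut-set inequalities within a rack do not give this result. Take $r=2$, $\ell=1$, $g^I=0$ and $g^F=1$, and a rack of four devices with one group on each triple. The inequalities $\sum_{v\in T}m_v\ge\mathbf H(Z\mid Y_{\bar T},C)$ all hold with $m_v=4\alpha/3$, for a total of $16\alpha/3$. Lemma 2 gives the correct total, $6\alpha$.

## V. Conclusion

We studied how far the bandwidth bound of [5] extends from one merge to many merges on shared devices. It holds exactly for aligned placements, and up to the size of the initial global parities for rack-aware placements. When the placement is free and the batch is unbounded, the optimal cost grows as $(k^I)^{1/(\ell+1)}$ for fixed $\lambda$ and $g^I<\min\{g^F,r\}$. For fixed $k^I$, it grows as $\lambda^{1/(g^I+\ell+1)}$. Local parities affect only the constant factor in (1), but they determine the exponent of the amortized cost.

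**Open Problems and Future Work.** The main remaining question is the trade-off between batch size and bandwidth, in particular whether a batch of polynomial size attains the exponent $1/(\ell+1)$. The leading constants in Theorem 3 are also open, as is the optimal order when $g^I\ge1$ and both $k^I$ and $\lambda$ grow. Another direction is joint conversion in the global split regime.
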